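\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ee}{\mathfrak e}
\newcommand{\EE}{\mathfrak E}
\newcommand{\zz}{\mathsf z}
\newcommand{\ud}{\mathrm d}

\begin{document}

\title[Optimal exploration for MFG]{The optimal amount of exploration for learning linear-quadratic mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common noise can be used as an exploration noise to learn mean field games that are neither monotone nor potential. The purpose of this paper is to determine what any method of this kind can achieve. For linear-quadratic games with bounded Lipschitz couplings, we prove that the optimal worst-case exploitability after $N$ episodes, with a common noise carrying $b$ bits, is of order $(1+\min(b,\log_2N))^{-2}$. The upper bound is dimension free. It is attained by a fictitious play whose common noise consists of the binary digits of a randomly chosen episode. The lower bound applies to all algorithms and all forms of common noise. It holds in dimension polylogarithmic in $N$, as soon as the Lipschitz constant exceeds the contraction threshold.
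\end{abstract}
\maketitle

\section{Introduction}

\subsection{General context.}
Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describe equilibria within large populations of weakly interacting agents. When the game is potential or monotone, an equilibrium can be learnt by fictitious play; see Cardaliaguet and Hadikhanloo \cite{CH} and Perrin et al.\ \cite{Perrin}. Delarue and Vasileiadis \cite{DV} proposed a way to do without these structures. They perturb the actions of all the players by the same Brownian noise of small intensity $\varepsilon$, which was known to restore uniqueness in the linear-quadratic setting (Foguen Tchuendom \cite{Foguen}). A tilted fictitious play then converges and returns a random approximate equilibrium of the unperturbed game.

Their analysis leaves the cost of this idea open. The error bound contains a factor $\exp(C\varepsilon^{-2})$. Moreover, each iteration uses exact expectations, whose Monte Carlo estimates are observed in \cite{DV} to deteriorate when the dimension is large or $\varepsilon$ is small. Two questions follow. Is a common noise necessary for learning and, if so, how much of it? Could a better noise, or a better estimator, bring the number of samples down to a polynomial?

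We answer both questions with bounds that match up to constants. The model is presented in Subsection \ref{ss:model} and the class of learning procedures in Subsection \ref{ss:learning}. An optimal procedure is defined in Subsection \ref{ss:dyadic}. The results are described in Subsection \ref{ss:results} and compared with the literature in Subsection \ref{ss:comparison}.

\subsection{The model.}\label{ss:model}
As in \cite{DV}, a representative player has the $\R^d$-valued state
\[
\ud X_t=\alpha_t\,\ud t+\sigma\,\ud B_t,\qquad t\in[0,T],
\]
where $B$ is a Brownian motion independent of $X_0\in L^2$ and $\sigma\ge0$. The cost is
\begin{equation}\label{eq:cost}
J(\alpha;m)=\frac12\E\Bigl[|RX_T+g(m_T)|^2+\int_0^T\bigl\{|QX_t+f(m_t)|^2+|\alpha_t|^2\bigr\}\ud t\Bigr],
\end{equation}
where $Q,R$ are $d\times d$ matrices and $f,g:\R^d\to\R^d$ are bounded and Lipschitz continuous.

We do not prescribe the form of the exploration. A \emph{common noise} is any filtration $\mathbb G=(\G_t)_{0\le t\le T}$, satisfying the usual conditions and independent of $(X_0,B)$. Controls are square integrable and progressively measurable for the filtration generated by $\mathbb G$, $X_0$ and $B$. Environments $m$ are continuous and $\mathbb G$-adapted. The \emph{exploitability} of $\alpha$ in the environment $m$ is
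\[
\ee(\alpha;m):=J(\alpha;m)-\inf_{\alpha'}J(\alpha';m).
\]
We write $\ee(\alpha)$, or just $\ee$, when the environment is the one generated by $\alpha$, that is,
\begin{equation}\label{eq:consistent}
m_t=\E[X_t\,|\,\G_T],\qquad t\in[0,T].
\end{equation}
This is an average over the common noise, as in \cite{DV}. It vanishes exactly at the weak equilibria of the game, in the terminology of Carmona et al.\ \cite{CDL} and Lacker \cite{Lacker}.

Let $\eta$ solve the Riccati equation $\dot\eta_t=\eta_t^2-Q^\dagger Q$, $\eta_T=R^\dagger R$. It is symmetric and satisfies $0\le\eta_t\le(|R|^2+T|Q|^2)I_d$. Let $\Phi(t,s)$ be the resolvent of $\dot x_t=-\eta_tx_t$, so that $|\Phi(t,s)|\le1$ for $s\le t$. For a path $m$, let $H(m)$ solve
\begin{equation}\label{eq:H}
\dot H_t=\eta_tH_t-Q^\dagger f(m_t),\qquad H_T=R^\dagger g(m_T).
\end{equation}
The best response to a deterministic path $m$ is the feedback $-\eta_tX_t-H_t(m)$. Conversely, the feedback $-\eta_tX_t-h_t$, with a $\mathbb G$-adapted intercept $h$, generates the environment
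\[
\mathcal M_t(h):=\Phi(t,0)\E[X_0]-\int_0^t\Phi(t,s)h_s\,\ud s.
\]

The lower bounds are proved for the \emph{benchmark example} of \cite{DV}:
\begin{equation}\label{eq:benchmark}
T=1,\qquad X_0=0,\qquad R=I_d,\qquad Q=0,\qquad f=0.
\end{equation}
We call $\mathcal C(d,L)$ the set of $L$-Lipschitz maps $g:\R^d\to\R^d$ with $|g|\le1$.

\subsection{Learning procedures}\label{ss:learning}
The learner knows all the data except $f$ and $g$. In one \emph{episode}, she chooses a continuous path $m$ and observes $(f(m_t))_{0\le t\le T}$ and $g(m_T)$. This determines the cost of every control in that environment. An episode is thus at least as informative as a call to the black-box of \cite{DV}.

A \emph{procedure with budget $(N,b)$} draws a random seed $\omega$, independent of $(X_0,B)$ and with a law that does not depend on $(f,g)$. It runs $N$ episodes, each path being a measurable function of $\omega$ and of the previous observations. It returns a common noise $\mathbb G$, with $\G_T\subset\sigma(\omega)$ up to null sets, and a control $\alpha$. We require two properties of the environment \eqref{eq:consistent}:
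\begin{enumerate}
\item $m_T$ is a measurable function of $\omega$ and of the $N$ observations, the function being the same for all $(f,g)$;
\item the conditional Shannon entropy $\mathsf H(m_T\,|\,\G_0)$ is at most $b$ bits.
\end{enumerate}

The seed contains both the internal randomization of the learner and the realization of the common noise. Hence (1) covers procedures that learn a policy once and for all, and also those that run new episodes for each realization of the noise. Property (2) holds if the information revealed after time $0$ consists of $b$ coin tosses. The value $b=\infty$ means no constraint and covers Brownian noises. The value $b=0$ covers the procedures that aim at a classical equilibrium. For the benchmark example, we let
\[
\EE_{d,L}(N,b):=\inf\ \sup_{g\in\mathcal C(d,L)}\ee(\alpha),
\]
the infimum being taken over the procedures with budget $(N,b)$.

\subsection{Dyadic fictitious play}\label{ss:dyadic}
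Let $N=2^K$, with $K\ge1$, and label the episodes by $i=0,\dots,N-1$. A \emph{block of generation $j$} is a set of $2^{K-j}$ consecutive labels that share their $j$ leading binary digits. For a sequence $u=(u^i)_i$, let $(\mathsf P_ju)^i$ be the average of $u$ over the block of generation $j$ that contains $i$. Let $(\mathsf T_ju)^i$ be the average over the preceding block of the same generation, or $0$ if there is none. Finally, let $j(t):=\min(K,1+\lfloor Kt/T\rfloor)$.

\begin{description}
\item[Learning] In episode $i$, use the intercept $h^i_t:=(\mathsf T_{j(t)}H_t)^i$. Observe the coefficients along $m^i:=\mathcal M(h^i)$ and record $H^i:=H(m^i)$. This is well defined, because $h^i$ only involves $H^0,\dots,H^{i-1}$.
\item[Output] Draw $S$ uniformly in $\{0,\dots,N-1\}$. Let $\G_t$ be generated by the $j(t)$ leading digits of $S$, and return the feedback
\begin{equation}\label{eq:output}
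\alpha_t=-\eta_tX_t-h_t,\qquad h_t:=(\mathsf P_{j(t)}H_t)^S=\E[H^S_t\,|\,\G_t].
\end{equation}
\end{description}
The players thus respond to an average of past episodes, with a long memory for early dates and a short memory for late dates. The budget is $(2^K,K-1)$.

\subsection{Exploration and exploitation}\label{ss:results}
Our main result, Theorem \ref{thm:main}, says that for every $L>2$ there are $c,C>0$ such that
\begin{equation}\label{eq:main}
\frac{c}{(1+\min(b,\log_2N))^2}\ \le\ \EE_{d,L}(N,b)\ \le\ \frac{C}{(1+\min(b,\log_2N))^2}
\end{equation}
for all $N\ge2$, $b\in[0,\infty]$ and $d\ge C(\ln N)^{11}$. The upper bound holds in every dimension and for the general model \eqref{eq:cost}, see Theorem \ref{thm:upper}.

Exploration is therefore necessary: with $b=0$, no procedure converges uniformly in the dimension. It is also sufficient, but its exponential cost cannot be removed. To guarantee a small exploitability $\varrho$ in all dimensions, the number of bits must be of order $\varrho^{-1/2}$, and so must the logarithm of the number of episodes. The condition $L>2$ is sharp, since the rate is at least as fast as $N^{-2}$ for $L\le2$, without any noise.

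Both lower bounds start from the fact that an approximate equilibrium of \eqref{eq:benchmark} almost solves $m_1=-\frac12Ag(m_1)$, where $A$ is a time average of the conditional expectations $\E[\,\cdot\,|\,\G_t]$. To bound $N$, we construct a coupling for which the best response improves on $m_1$ in a hidden monotone game, by a margin of order $1/n$, unless $m_1$ lies at the end of a chain of length exponential in $n$. The self-adjointness of $A$ forbids such an improvement on average. To bound $b$, we use resolvents of $A$ to build $n$ devices out of the terminal cost alone. Each of them reads the forecast held by the players during one time window and feeds it to a map whose fixed points cannot be found. New information must then arrive in most of the $n$ windows.

\subsection{Comparison with existing works}\label{ss:comparison}
Classical equilibria are known to be hard to compute. Yardim et al.\ \cite{YGH} prove PPAD-completeness for finite state MFGs. Exponential query bounds for Brouwer fixed points go back to Hirsch et al.\ \cite{HPV}, and Rubinstein \cite{Rub} gave a Euclidean version of their construction. The case $b=0$ of \eqref{eq:main} is a variant of these results and we do not claim it as new. They do not cover random equilibria. On the positive side, Muller et al.\ \cite{Muller} and Campi et al.\ \cite{Campi} learn correlated or coarse correlated equilibria of MFGs. These are weaker notions, as a deviating player does not observe the signal that drives the population.

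The closest upper bounds come from online learning. Learners updated on nested blocks of rounds were introduced for swap regret by Dagan et al.\ \cite{DDFG} and Peng and Rubinstein \cite{PR}. The dyadic fictitious play borrows this idea, with the levels of the tree now indexed by the dates of the game. Fishelson and Mohri \cite{FM} use the boundedness of the discrete Hilbert transform to obtain calibrated forecasts in high dimension, and sharp bounds for that problem are given in \cite{Sharp}. Lemma \ref{lem:cotlar} is a dyadic counterpart of their cancellation, suited to a filtration. Lower bounds against adversarial sequences, as in \cite{DDFG,DFGSZ,Sharp}, do not apply to a learner who can probe a fixed Lipschitz game anywhere and process the answers freely.

The closest hardness results for random equilibria are those of Anagnostides et al.\ \cite{A1,A2}. In particular, \cite{A2} shows that correlated equilibria with polynomial support are PPAD-hard to compute in concave quadratic games, at an inverse polynomial accuracy. Our bounds concern an oracle model. They are unconditional, the bound on $N$ puts no restriction on the support, and they give the exact order. To our knowledge, neither the number of episodes nor the amount of common noise needed to learn a weak equilibrium was known.

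Several tools are borrowed. Hiding a chain of coordinates behind random directions is standard in optimization, see Carmon et al.\ \cite{CDHS}. Nearly orthogonal sign vectors are used to reduce the dimension in \cite{DFGSZ}. Lemma \ref{lem:brouwer} follows the construction of Lin and Sternfeld \cite{LS}. The geometrically spaced poles in Lemma \ref{lem:reading} are in the spirit of Newman \cite{Newman}.

\subsection{Notation and organization.}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|Y\|:=\E[|Y|^2]^{1/2}$. The projection onto the centered ball of radius $\rho$ is $\Pi_\rho$. The function $\phi_\kappa(u):=\mathrm{sign}(u)(|u|-\kappa)_+$ acts on vectors coordinatewise. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $c_L$ and $C_L$ depend on $L$ only. Their values may change from line to line.

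The upper bound is proved in Subsection \ref{ss:upper}. Subsection \ref{ss:tools} contains two reductions, which are used for the lower bounds of Subsections \ref{ss:episodes} and \ref{ss:bits}. Section \ref{se:benchmark} draws the consequences for the benchmark example.

\section{Theoretical results}

\subsection{Convergence of the dyadic fictitious play}\label{ss:upper}

\subsubsection{Main statement}
\begin{thm}\label{thm:upper}
Let $f$ and $g$ be bounded and $L$-Lipschitz. After $2^K$ episodes, the control \eqref{eq:output} satisfies
\[
\ee(\alpha)\le CL^2K^{-2},
\]
where $C$ depends only on $T$, $|Q|$, $|R|$, $\sup|f|$ and $\sup|g|$.
\end{thm}

We use two lemmas, which are proved at the end of the subsection.

\begin{lem}\label{lem:square}
For any environment $m$ and any control $\alpha$, with state $X$,
\[
\ee(\alpha;m)=\frac12\E\int_0^T\bigl|\alpha_t+\eta_tX_t+\E[H_t(m)\,|\,\G_t]\bigr|^2\ud t.
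\]
\end{lem}

\begin{lem}\label{lem:cotlar}
Let $\Delta_j:=\mathsf P_j-\mathsf T_j$. For any $c_1,\dots,c_K\in[0,1]$, the operator $\sum_jc_j\Delta_j$ has norm at most $24$ on $\ell^2(\{0,\dots,N-1\};\R^d)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $C$ is as in the statement. The control \eqref{eq:output} generates the environment $m=\mathcal M(h)$, which we compare with the path $m^S$ used in episode $S$. Fix $t$ and let
\[
u_s:=\bigl(\Phi(t,s)H^i_s\bigr)_{0\le i<N},\qquad \mathsf D_s:=\int_0^s\Delta_{j(s')}\,\ud s',\qquad s\le t.
\]
By \eqref{eq:H}, we have $|u^i_s|+|\dot u^i_s|\le C$. By Lemma \ref{lem:cotlar}, $\mathsf D_s$ has norm at most $24T/K$. An integration by parts gives
\[
m^S_t-m_t=\int_0^t(\Delta_{j(s)}u_s)^S\,\ud s=(\mathsf D_tu_t)^S-\int_0^t(\mathsf D_s\dot u_s)^S\,\ud s.
\]
As $S$ is uniform, we get $\|m^S_t-m_t\|\le C/K$. By \eqref{eq:H} again, $\|H_t(m^S)-H_t(m)\|\le CL/K$. Lemma \ref{lem:square} and \eqref{eq:output} now yield
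\[
\ee(\alpha)=\frac12\int_0^T\bigl\|\E[H_t(m)-H_t(m^S)\,|\,\G_t]\bigr\|^2\ud t\le CL^2K^{-2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of the auxiliary statements}
\begin{proof}[Proof of Lemma \ref{lem:square}]
The process $B$ remains a Brownian motion when $\G_T$ is added to the initial $\sigma$-field. In this larger filtration, $H=H(m)$ is adapted, bounded and continuously differentiable. It\^o's formula for $\frac12X_t\cdot\eta_tX_t+H_t\cdot X_t$ gives
\[
J(\alpha;m)=J_0+\frac12\E\int_0^T|\alpha_t+\eta_tX_t+H_t|^2\ud t,
\]
where $J_0$ does not depend on $\alpha$. By independence, the conditional expectation of $H_t$ given $\G_t$, $X_0$ and $(B_s)_{s\le t}$ is $\E[H_t|\G_t]$. Replacing $H_t$ by $\E[H_t|\G_t]$ therefore only changes $J_0$. The resulting integral vanishes for the feedback $-\eta_tX_t-\E[H_t|\G_t]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cotlar}]
The operators $\Delta_j$ and $\Delta_j^*$ have norm at most $2$, and their ranges lie in the range of $\mathsf P_j$. Let $k\le j$ and let $u$ be constant on the blocks of generation $k$. Within each such block, $\Delta_ju$ equals $\Delta_ku$ on the first sub-block of generation $j$ and vanishes elsewhere. Hence $\Delta_j\mathsf P_k$ has norm at most $2\cdot2^{-(j-k)/2}$. The same holds for $\Delta_j^*\mathsf P_k$, because $\mathsf T_j^*$ averages over the following block. Consequently, for all $j$ and $k$, both $\Delta_j\Delta_k^*$ and $\Delta_j^*\Delta_k$ have norm at most $a_{j-k}^2$, where $a_l:=2\cdot2^{-|l|/4}$. These bounds also hold for the operators $c_j\Delta_j$. Under such bounds, the Cotlar--Stein lemma \cite[Chapter VII, \S2]{Stein} states that the sum has norm at most $\sum_{l\in\mathbb Z}a_l$, which is less than $24$.
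\end{proof}

\subsection{Forecast operators and hidden chains}\label{ss:tools}
From now on, we work with the benchmark example \eqref{eq:benchmark}.

\subsubsection{Statements}
A \emph{forecast operator} is an operator on $L^2(\Omega)$ of the form
\[
A=\int_0^1P_\lambda\,\ud\lambda,\qquad P_\lambda:=\E[\,\cdot\,|\,\G_{t(\lambda)}],
\]
where $t:[0,1]\to[0,1]$ is non-increasing. It acts coordinatewise on real or complex random vectors. It is self-adjoint, satisfies $0\le A\le I$ and preserves expectations. If $\xi$ takes its values in a closed convex set, then so does $A\xi$. Moreover,
\begin{equation}\label{eq:calculus}
q(A)=q(0)I+\int_0^1q'(\lambda)P_\lambda\,\ud\lambda,\qquad q\in C^1([0,1];\mathbb C).
\end{equation}
For monomials this follows from $P_\lambda P_\mu=P_{\max(\lambda,\mu)}$, and the general case follows by density.

The first lemma embeds any bounded Lipschitz map into a game of $\mathcal C(d,L)$.

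\begin{lem}\label{lem:reduction}
Let $L>2$ and $d\ge d_0$. Let $\Gamma:\R^{d_0}\to\R^{d_0}$ be bounded by $\rho$ and $\ell$-Lipschitz, with $\ell\ge1$. Write $x'$ for the first $d_0$ coordinates of $x\in\R^d$, and let
\begin{equation}\label{eq:g}
g(x):=\Bigl(-(1-\beta)\Pi_1(2x')-\frac\beta\rho\Gamma(2\rho x'),\,0\Bigr),\qquad\beta:=\frac{\min(1,L/2-1)}{\ell}.
\end{equation}
Then $g\in\mathcal C(d,L)$. For any common noise and any control $\alpha$ in this game, with environment \eqref{eq:consistent}, there is a forecast operator $A$ such that $Y:=2\rho m_1'$ satisfies
\[
\|Y-A\Gamma(Y)\|\le4\rho\beta^{-1}\sqrt{\ee(\alpha)}.
\]
\end{lem}

One value of $g$ is computed from one value of $\Gamma$. A learning procedure, run on the games \eqref{eq:g} with $\rho$ and $\ell$ fixed, is therefore a \emph{query algorithm}. By this we mean a rule that selects points $y_1,y_2,\dots$, where $y_k$ is a measurable function of the seed and of $\Gamma(y_1),\dots,\Gamma(y_{k-1})$. By property (1), we may take $y_{N+1}=Y$.

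We say that $F:\R^M\to\R^M$ is a \emph{chain map} with constant $\ell\ge1$ and radius $\rho\ge1$ if:
\begin{itemize}
\item $F$ is $\ell$-Lipschitz and bounded by $\rho$;
\item $F(z)$ has at most $\ell^2\rho^2$ non-zero coordinates when $|z|\le3\rho$;
\item for any $j\ge0$, if $z_i=0$ for all $i>j$, then $F(z)_i=0$ for all $i>j+1$.
\end{itemize}
The second lemma hides such a map in a space of dimension logarithmic in $M$.

\begin{lem}\label{lem:hide}
Let $F$ be a chain map, with $M\ge2$. Let $\varsigma\in(0,\frac12]$ and $d_0\ge C\ell^4\rho^{12}\varsigma^{-8}\ln M$, with $C$ large enough. For any query algorithm in $\R^{d_0}$, there exist a linear map $U:\R^M\to\R^{d_0}$ and a $2$-Lipschitz map $\zz:\R^{d_0}\to\R^M$, bounded by $3\rho$, such that $\Gamma:=U\circ F\circ\zz$ has the following properties:

$(i)$ $\Gamma$ is bounded by $2\rho$ and is $2\ell$-Lipschitz;

$(ii)$ $|\zz(Uw)-w|\le\varsigma$ for any $w$ in the closed convex hull of the range of $F\circ\zz$;

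$(iii)$ with probability at least $1-\varsigma^2$, the algorithm run on $\Gamma$ satisfies $\zz(y_k)_M=0$ for all $k\le M$.
\end{lem}

\subsubsection{Proof of the two lemmas}
\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Clearly $|g|\le1$, and the Lipschitz constant of $g$ is at most $2+2\beta\ell\le L$.

\textit{First Step.} For \eqref{eq:benchmark}, we have $\eta_t=\Phi(1,t)=(2-t)^{-1}I_d$ and $H_t(m)=g(m_1)/(2-t)$. With $e_t:=\alpha_t+\eta_tX_t+\E[H_t(m)|\G_t]$, the state equation gives
\[
\E[X_1|\G_1]+\frac12A_0g(m_1)=\int_0^1\frac{\E[e_t|\G_1]}{2-t}\,\ud t,\qquad A_0:=\int_0^1\frac{2\,\E[\,\cdot\,|\G_t]}{(2-t)^2}\,\ud t.
\]
The change of variable $\lambda=2(1-t)/(2-t)$ shows that $A_0$ is a forecast operator. By the Cauchy--Schwarz inequality and Lemma \ref{lem:square}, for any environment $m$,
\begin{equation}\label{eq:forecast}
\bigl\|\E[X_1|\G_1]+\tfrac12A_0g(m_1)\bigr\|^2\le\ee(\alpha;m).
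\end{equation}

\textit{Second Step.} Under \eqref{eq:consistent}, it follows that
\[
Y=A_0\bigl[(1-\beta)\Pi_\rho Y+\beta\Gamma(Y)\bigr]+e,\qquad\|e\|\le2\rho\sqrt\ee.
\]
The first term on the right-hand side lies in the ball of radius $\rho$, so $|Y-\Pi_\rho Y|\le|e|$. Hence
\[
\bigl\|\bigl(I-(1-\beta)A_0\bigr)Y-\beta A_0\Gamma(Y)\bigr\|\le2\|e\|.
\]
The inverse of $I-(1-\beta)A_0$ has norm at most $1/\beta$. This gives the claimed bound with $A=q(A_0)$, where $q(\lambda):=\beta\lambda/(1-(1-\beta)\lambda)$. As $q$ is an increasing diffeomorphism of $[0,1]$, \eqref{eq:calculus} and a change of variable show that $A$ is a forecast operator.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $\kappa:=\varsigma^2/(2\ell\rho^2)$ and $\mu:=\kappa^2/(20\rho^2)$. We choose $C$ so that $d_0\ge6\mu^{-2}\ln M$. Let the columns $u_1,\dots,u_M$ of $U$ be independent, uniform on $\{\pm d_0^{-1/2}\}^{d_0}$, and independent of the seed. Set
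\[
\zz(y):=\phi_\kappa\bigl(U^\dagger\Pi_{2\rho}y\bigr).
\]
Hoeffding's inequality reads $\mathbb P(|u_i\cdot y|>t)\le2\exp(-d_0t^2/(2|y|^2))$. Therefore the event $\mathcal O:=\{|u_i\cdot u_j|\le\mu\text{ for all }i\ne j\}$ has probability at least $1/2$.

\textit{First Step.} We work on $\mathcal O$. By Gershgorin's theorem, any matrix made of at most $1/\mu$ columns of $U$ has norm at most $\sqrt2$. It follows that $\zz(y)$ has at most $8\rho^2/\kappa^2\le1/(2\mu)$ non-zero coordinates. Indeed, otherwise $\lceil8\rho^2/\kappa^2\rceil$ of the numbers $|u_i\cdot\Pi_{2\rho}y|^2$ would have a sum larger than $2(2\rho)^2$. Applying the norm bound to the union of two supports, we see that $\zz$ is $\sqrt2$-Lipschitz and bounded by $2\sqrt2\rho$. Since $2\ell^2\rho^2\le1/\mu$, the same argument shows that $\Gamma$ is $2\ell$-Lipschitz.

Any $w$ as in $(ii)$ satisfies $|w|\le\rho$ and $|w|_1\le\ell\rho^2$. Hence $|U^\dagger Uw-w|_\infty\le\mu|w|_1\le\kappa$ and $|Uw|^2\le\rho^2+\kappa|w|_1\le4\rho^2$, which completes the proof of $(i)$. Moreover, $\zz(Uw)_i$ lies between $0$ and $w_i$, at distance at most $2\kappa$ from $w_i$. Thus $|\zz(Uw)-w|^2\le2\kappa|w|_1\le\varsigma^2$, which is $(ii)$.

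\textit{Second Step.} We no longer condition on $\mathcal O$. Consider a fictitious run $\tilde y_1,\dots,\tilde y_M$, in which the $k$-th answer is computed after setting to zero the coordinates $i\ge k$ of $\zz(\tilde y_k)$. By the chain property and by induction, $\tilde y_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. Therefore
\[
\mathbb P\bigl(\zz(\tilde y_k)_i\ne0\text{ for some }k\le i\le M\bigr)\le2M^2e^{-d_0\kappa^2/(8\rho^2)}\le2M^{2-12/\mu}\le\varsigma^2/2.
\]
Outside this event, the fictitious run coincides with the true one. By Fubini's theorem, some realization of $U$ in $\mathcal O$ satisfies $(iii)$.
\end{proof}

\subsection{The number of episodes}\label{ss:episodes}

\subsubsection{Main statement}
\begin{thm}\label{thm:episodes}
There is an absolute constant $C$ such that, for all $L>2$, $N\ge2$ and $d\ge C(\ln N)^{11}$,
\[
\EE_{d,L}(N,\infty)\ge c_L(\ln N)^{-2}.
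\]
\end{thm}

The proof rests on the following construction, which is carried out at the end of the subsection.

\begin{prop}\label{prop:tree}
For any odd $n\ge3$, there exist an integer $M\in[2^{(n-1)/2},2^n]$, a chain map $F$ on $\R^M$ with an absolute constant $\ell$ and radius $\rho=102\sqrt n$, and an affine map $r(z)=r(0)-\Lambda z$, such that $|r(0)|\le2$, $|\Lambda|\le6$, $\Lambda z\cdot z\ge0$ for all $z$, and
\begin{equation}\label{eq:margin}
z_M=0\quad\Longrightarrow\quad r(z)\cdot\bigl(F(z)-z\bigr)\ge\tfrac12.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:episodes}]
Fix a procedure with $N$ episodes. Take $n=2\lceil\log_2(N+1)\rceil+1$, so that $M\ge N+1$. Apply Lemma \ref{lem:hide} to $F$ and to the query algorithm induced by the procedure, with $\varsigma=c_0/\rho$ for a small absolute constant $c_0$. This requires a dimension $d_0$ of order $n^{11}$. Let $\Gamma$ be the resulting map. Let $g$, $A$ and $Y$ be given by Lemma \ref{lem:reduction}, with $2\rho$ and $2\ell$ in place of $\rho$ and $\ell$. Set
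\[
Z:=\zz(Y),\qquad\xi:=F(Z).
\]
Then $\mathbb P(Z_M\ne0)\le\varsigma^2$. Since $A\Gamma(Y)=UA\xi$, property $(ii)$ gives
\begin{equation}\label{eq:decode}
\|Z-A\xi\|\le2\|Y-A\Gamma(Y)\|+\varsigma\le C_L\rho\sqrt\ee+\varsigma.
\end{equation}

The operator $A$ preserves expectations and commutes with the deterministic matrix $\Lambda$. With $\xi':=(A-A^2)^{1/2}\xi$, we thus have
\begin{equation}\label{eq:nogain}
\E\bigl[r(A\xi)\cdot(\xi-A\xi)\bigr]=-\E\bigl[\Lambda A\xi\cdot(I-A)\xi\bigr]=-\E[\Lambda\xi'\cdot\xi']\le0.
\end{equation}
On the ball of radius $3\rho$, the function $z\mapsto r(z)\cdot(\xi-z)$ is bounded by $C\rho^2$ and is $C\rho$-Lipschitz. Combining \eqref{eq:margin}, \eqref{eq:decode} and \eqref{eq:nogain}, we obtain
\[
\tfrac12-C\rho^2\varsigma^2\le\E\bigl[r(Z)\cdot(\xi-Z)\bigr]\le C\rho\varsigma+C_L\rho^2\sqrt\ee.
\]
For $c_0$ small enough, this gives $\ee\ge c_L\rho^{-4}\ge c_L(\ln N)^{-2}$.
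\end{proof}

\subsubsection{Construction of the chain map}
The idea is to encode by $z$ a signed unit mass on the ordered leaves of a tree. The field $r$ rewards any transfer of mass to the right. The map $F$ performs such transfers through local rules, which keeps its Lipschitz constant independent of the depth.

\begin{proof}[Proof of Proposition \ref{prop:tree}]
\textit{First Step.} Call a binary word \emph{internal} if its length is less than $n$ and it does not contain three equal consecutive letters. The nodes of the tree are the empty word $\emptyset$ and the words $v0$ and $v1$, for $v$ internal. The nodes that are not internal are the \emph{leaves}. Let $M$ be the number of internal words. Then $M\le2^n$, and $M\ge2^{(n-1)/2}$ because all the concatenations of $(n-1)/2$ pairs $01$ or $10$ are internal.

Order the nodes so that $v$ comes after the subtree rooted at $v0$ and before the subtree rooted at $v1$. Leaves and internal nodes then alternate:
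\[
l_0<v_1<l_1<\dots<v_M<l_M,
\]
with $v_M=11$ and $l_M=111$. We index the coordinates of $z\in\R^M$ by $z_{v_i}:=z_i$. For a node $w$, let $w^+$ be the last leaf of the subtree rooted at $w$. It is obtained by appending at most three letters $1$ to $w$.

Given $z$, define masses by
\[
x_\emptyset:=1,\qquad x_{v1}:=z_v,\qquad x_{v0}:=x_v-z_v.
\]
Runs of zeros have length at most three. Hence each mass involves at most four coordinates of $z$, and each coordinate enters at most seven masses, with coefficients $\pm1$. The affine map $z\mapsto x$ is thus $6$-Lipschitz, and $|x|=2$ when $z=0$. Let $r(z)_v:=x_{v0}$. Summing the identity $2x_{v0}x_{v1}=x_v^2-x_{v0}^2-x_{v1}^2$ over the internal nodes gives
\begin{equation}\label{eq:rz}
r(z)\cdot z=\tfrac12x_\emptyset^2-\tfrac12\sum_{l\text{ leaf}}x_l^2\le\tfrac12.
\end{equation}
The linear part $-\Lambda$ of $r$ is obtained by replacing $x_\emptyset=1$ with $x_\emptyset=0$. The same identity then shows that $\Lambda z\cdot z\ge0$.

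\textit{Second Step.} Let $\phi:=\phi_{1/2}$ and $\Psi:=\phi^2/2$, so that $\Psi'=\phi$. Define the Lipschitz function
\[
\Theta(a,a'):=\int_0^1\bigl[\phi(a'+sa)-\phi(sa)\bigr]\ud s.
\]
It satisfies $\Theta(a,0)=0$ and
\begin{equation}\label{eq:Theta}
a\,\Theta(a,a')=\Psi(a+a')-\Psi(a)-\Psi(a').
\end{equation}
As $|\phi|$ is convex, we also have $|\Theta(a,a')|\le|\phi(a+a')|+|\phi(a)|+|\phi(a')|$. With $D_w:=1+\mathrm{length}(w)/n\in[1,2]$, let
\[
G(z)_v:=D_v\,\Theta(x_{v0},x_{v1})+\phi\bigl(x_{(v0)^+}\bigr)-\phi\bigl(x_{v^+}\bigr).
\]

The mass of a node $w$ enters $G_v$ only if $v$ is $w$ or one of its four closest ancestors. Hence $G$ is Lipschitz with an absolute constant. Moreover, $|G_v|\le8\max|\phi(x_w)|$, the maximum being taken over $w\in\{v,v0,v1,(v0)^+,v^+\}$. It follows that
\begin{equation}\label{eq:Gsize}
|G(z)|^2\le320\sum_w\phi(x_w)^2=640\sum_w\Psi(x_w).
\end{equation}
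It also follows that the number of non-zero coordinates of $G(z)$ is at most $5\,\#\{w:|x_w|>\frac12\}\le20(2+6|z|)^2$.

Suppose that $z_i=0$ for all $i>j$. The mass of $l_i$, for $i\ge1$, only involves $z_{v_i}$ and coordinates in the subtree rooted at $v_i1$. So it vanishes for $i>j$. For $i>j+1$, we have $x_{v_i1}=0$, $(v_i0)^+=l_{i-1}$ and $v_i^+\ge l_i$, whence $G(z)_i=0$. We conclude that
\[
F:=\Pi_\rho(16\,G)
\]
is a chain map with radius $\rho$ and an absolute constant.

\textit{Third Step.} We compute $r(z)\cdot G(z)$ by means of two telescopic sums. By \eqref{eq:Theta},
\[
\sum_vD_vx_{v0}\Theta(x_{v0},x_{v1})=\Psi(1)+\frac1n\sum_{w\ne\emptyset}\Psi(x_w)-\sum_{l\text{ leaf}}D_l\Psi(x_l).
\]
Next, let $o_w:=x_w\phi(x_{w^+})$. Since $v^+=(v1)^+$ and $x_{l_M}=z_M$,
\[
\sum_vx_{v0}\bigl[\phi(x_{(v0)^+})-\phi(x_{v^+})\bigr]=\sum_v(o_{v0}+o_{v1}-o_v)=\sum_{l\text{ leaf}}x_l\phi(x_l)-\phi(z_M).
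\]
Now $x_l\phi(x_l)\ge2\Psi(x_l)\ge D_l\Psi(x_l)$ and $\Psi(1)=1/8$. When $z_M=0$, we add the two identities and use \eqref{eq:Gsize} to get
\[
r(z)\cdot G(z)\ge\frac1{16}+\frac1n\sum_w\Psi(x_w)\ge\frac1{16}+\frac{|G(z)|^2}{640\,n}.
\]
If $16|G(z)|\le\rho$, the first term gives $r(z)\cdot F(z)\ge1$. Otherwise, the second term gives
\[
r(z)\cdot F(z)\ge\frac{\rho|G(z)|}{640\,n}\ge\frac{\rho^2}{10240\,n}\ge1.
\]
Together with \eqref{eq:rz}, this proves \eqref{eq:margin}.
\end{proof}

\subsection{The amount of common noise}\label{ss:bits}

\subsubsection{Main statement}
For a fixed $b$, the next bound remains in force up to a number of episodes that is exponential in the dimension.

\begin{thm}\label{thm:bits}
There is an absolute constant $C$ such that, for all $L>2$, $N\ge2$, $b\in[0,\infty)$ and $d\ge C(1+b)\ln(2+b)\ln((2+b)N)$,
\[
\EE_{d,L}(N,b)\ge c_L(1+b)^{-2}.
\]
\end{thm}

We first state the two ingredients. Their proofs follow that of the theorem.

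\begin{lem}\label{lem:brouwer}
There is an absolute constant $c_1\in(0,1]$ such that, for any $M\ge3$, some chain map $F$ on $\R^M$, with radius $1$ and an absolute constant, satisfies $|F(z)-z|\ge c_1$ whenever $z_M=0$.
\end{lem}

The second lemma reads a forecast at a prescribed date, with a time resolution $\delta$. Its essential feature is that the Lipschitz constant of $\Gamma_\theta$ does not depend on $\delta$.

\begin{lem}\label{lem:reading}
Let $V:\R^p\to\R^p$ be bounded by $2$ and $\ell$-Lipschitz. Let $\tau\in(0,1]$, $\delta\in(0,\frac14]$ and $\theta\in[\frac12,1-\delta]$. There is a constant $C_*$, depending only on $\tau$ and $\ell$, and a map
\[
\Gamma_\theta(y)=\mathcal N(y)+\mathcal L'V(\mathcal Ly)
\]
on a Euclidean space of dimension at most $C_*p\ln(1/\delta)$, with the following properties. The map $\mathcal N$ and the linear maps $\mathcal L,\mathcal L'$ do not depend on $V$. The map $\Gamma_\theta$ is bounded by $C_*$ and is $C_*$-Lipschitz. For any forecast operator $A$ and any $Y\in L^2$, the variable $\xi:=V(\mathcal LY)$ satisfies
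\begin{equation}\label{eq:reading}
\|\mathcal LY-P_{\theta+\delta}\xi\|\le8\tau+2\|(P_{\theta-\delta}-P_{\theta+\delta})\xi\|+\frac{C_*}\delta\|Y-A\Gamma_\theta(Y)\|.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:bits}]
Fix a procedure with budget $(N,b)$. An absolute constant $\tau$ and an integer $n$ are chosen below. Let
\[
\delta:=\frac1{4n},\qquad\theta_k:=\frac12+(2k-1)\delta,\qquad k=1,\dots,n.
\]
The windows $[\theta_k-\delta,\theta_k+\delta]$ tile $[\frac12,1]$.

\textit{First Step.} Given $V$ as in Lemma \ref{lem:reading}, consider the product map
\[
\Gamma(y^1,\dots,y^n):=\bigl(\Gamma_{\theta_1}(y^1),\dots,\Gamma_{\theta_n}(y^n)\bigr).
\]
It is $C_*$-Lipschitz and bounded by $C_*\sqrt n$. Let $g$, $A$ and $Y=(Y^1,\dots,Y^n)$ be given by Lemma \ref{lem:reduction}. Write $Z_k:=\mathcal LY^k$, where $\mathcal L$ is the linear map associated with $\theta_k$, and $\xi_k:=V(Z_k)$.

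One value of $g$ is computed from $n$ values of $V$. The procedure thus induces a query algorithm for $V$ that selects $M:=n(N+1)$ points, the last ones being $Z_1,\dots,Z_n$. We choose for $V=U\circ F\circ\zz$ the map provided by Lemma \ref{lem:hide} for this algorithm, with $F$ as in Lemma \ref{lem:brouwer}, $\varsigma=c_1/2$ and $p$ of order $\ln M$. It is bounded by $2$ and its Lipschitz constant $\ell$ is absolute. By property $(ii)$,
\[
|\zz(y)-F(\zz(y))|\le2|y-V(y)|+\varsigma,\qquad y\in\R^p.
\]
Thus $|y-V(y)|\ge c_1/4$ whenever $\zz(y)_M=0$. By property $(iii)$,
\begin{equation}\label{eq:far}
\|Z_k-\xi_k\|\ge c_1/8,\qquad k=1,\dots,n.
\end{equation}

\textit{Second Step.} Let $P^\pm_k:=P_{\theta_k\pm\delta}$ and
\[
\chi_k:=\|(P_k^--P_k^+)\xi_k\|,\qquad\epsilon_k:=\|Y^k-A\Gamma_{\theta_k}(Y^k)\|.
\]
The variable $V(P_k^+\xi_k)$ belongs to the range of the orthogonal projection $P_k^+$. Therefore
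\[
\|\xi_k-P_k^+\xi_k\|\le\|V(Z_k)-V(P_k^+\xi_k)\|\le\ell\|Z_k-P_k^+\xi_k\|.
\]
By \eqref{eq:far} and \eqref{eq:reading},
\[
c_1/8\le(1+\ell)\|Z_k-P_k^+\xi_k\|\le(1+\ell)\bigl(8\tau+2\chi_k+4C_*n\epsilon_k\bigr).
\]
We fix $\tau:=c_1/(128(1+\ell))$, so that $C_*$ is absolute, and obtain $\chi_k^2+n^2\epsilon_k^2\ge c_2$ for an absolute constant $c_2>0$. Lemma \ref{lem:reduction} gives $\sum_k\epsilon_k^2\le C_Ln\ee$. Hence
\begin{equation}\label{eq:sum}
c_2n\le\sum_{k=1}^n\chi_k^2+C_Ln^3\ee.
\end{equation}

\textit{Third Step.} Let $\G_k^+\subset\G_k^-$ be the $\sigma$-fields associated with $P_k^+$ and $P_k^-$, and let $\pi_k^+$ and $\pi_k^-$ be the corresponding conditional laws of $m_1$. The variable $\xi_k$ is a function of $m_1$ bounded by $2$. By Pinsker's inequality,
\[
\chi_k^2\le8\,\E\bigl[\mathrm{KL}(\pi_k^-\,|\,\pi_k^+)\bigr]=8\ln2\,\bigl(\mathsf H(m_1|\G_k^+)-\mathsf H(m_1|\G_k^-)\bigr).
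\]
All these entropies are at most $\mathsf H(m_1|\G_0)\le b$. As $\G_k^+=\G_{k+1}^-$, the sum over $k$ telescopes, and $\sum_k\chi_k^2\le8b$. With $n:=1+\lceil16b/c_2\rceil$, \eqref{eq:sum} yields $\ee\ge c_Ln^{-2}$. The dimension that has been used is at most $Cn\ln(4n)\ln M$, as required.
\end{proof}

\subsubsection{Proof of the auxiliary statements}
\begin{proof}[Proof of Lemma \ref{lem:brouwer}]
Let $e_1,\dots,e_M$ be the canonical basis. Let $\gamma:\R\to\R^M$ be affine between consecutive integers, with $\gamma(j)=e_j$, and constant on $(-\infty,1]$ and on $[M,\infty)$. On $[1,M]$, the distance $|\gamma(s)-\gamma(s')|$ is comparable to $\min(1,|s-s'|)$. Define
\[
w(z)_j:=\Bigl(z_j-\max_{|i-j|\ge2}(z_i)_+\Bigr)_+,
\]
an empty maximum being $0$. The vector $w(z)$ is supported by two adjacent coordinates. So $w$ is $4$-Lipschitz, and it fixes the points of the curve $\gamma$. Let $a:=|w(z)|_1$. If $a>0$, then $w(z)=a\gamma(s)$ for a unique $s\in[1,M]$. We set
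\[
F(z):=(1-\nu(a))\,e_1+\nu(a)\,\gamma\bigl(s+\vartheta(a)\bigr).
\]
Here $\nu$ increases linearly from $0$ to $1$ on $[\frac15,\frac25]$, $\vartheta$ increases linearly from $-1$ to $1$ on $[\frac25,\frac35]$, and both are extended continuously by constants. On $\{a\ge\frac15\}$, the point $\gamma(s)=w(z)/a$ is a Lipschitz function of $z$. Hence $F$ is Lipschitz with an absolute constant. It is bounded by $1$ and has at most three non-zero coordinates. If $z_i=0$ for all $i>j$, then $a=0$ or $s\le j$, which gives the chain property.

Suppose that $z_M=0$ and $|F(z)-z|<c_1$. We reach a contradiction when $c_1$ is small.

If $F(z)$ lies on the curve, then $|w(z)-F(z)|\le4c_1$. It follows that $|a-1|\le Cc_1$, so that $F(z)=\gamma(s+1)$ and $|\gamma(s)-\gamma(s+1)|\le Cc_1$. This is impossible, because $s\le M-1$.

If $F(z)$ does not lie on the curve, then $a\in(\frac15,\frac25)$, $\vartheta(a)=-1$ and $s\in(j,j+1]$ for some integer $j\ge2$. Since $F(z)_{j+1}=0$, we have $a(s-j)=w(z)_{j+1}\le c_1$. Then $F(z)_j\le s-j\le5c_1$, so $w(z)_j\le6c_1$ and $a\le7c_1$. This is again impossible.
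\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reading}]
In this proof, $C$ depends only on $\tau$ and $\ell$.

\textit{First Step.} We approximate a step function. Let $\mathcal S:=e^{\tau\mathbb Z}\cap[\tau\delta,1/\tau]$. For $s\in\mathcal S$ and $\lambda\in[0,1]$, set
\[
\zeta_s:=\theta+\mathrm is,\qquad\psi_s(\lambda):=\frac s{\zeta_s}-\frac s{\zeta_s-\lambda},\qquad q(\lambda):=\frac\tau\pi\sum_{s\in\mathcal S}\mathrm{Re}\,\psi_s(\lambda).
\]
Then $q(\lambda)=\Sigma(\theta)+\Sigma(\lambda-\theta)$, where $\Sigma(x):=\frac\tau\pi\sum_{s\in\mathcal S}sx/(x^2+s^2)$.

For $x>0$, the function $u\mapsto e^ux/(x^2+e^{2u})$ has integral $\pi/2$ and total variation $1$ on $\R$. Its Riemann sum over $\tau\mathbb Z$ is thus within $\tau$ of $\pi/2$. If $\delta\le x\le1$, the terms with $e^u<\tau\delta$ contribute at most $2\tau$ to this sum, and so do the terms with $e^u>1/\tau$. Since $\Sigma$ is odd, we obtain
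\[
|q|\le2\ \text{ on }[0,1],\qquad|q(\lambda)-\mathbf 1_{\{\lambda>\theta\}}|\le4\tau\ \text{ if }|\lambda-\theta|\ge\delta.
\]
The projections $P_{\theta\pm\delta}$ commute with $A$. Moreover, $A\ge\theta+\delta$ on the range of $P_{\theta+\delta}$, and $A\le\theta-\delta$ on the kernel of $P_{\theta-\delta}$. We split $\xi$ orthogonally along these two spaces and the range of $P_{\theta-\delta}-P_{\theta+\delta}$. As $\|\xi\|\le2$, this gives
\begin{equation}\label{eq:step}
\|q(A)\xi-P_{\theta+\delta}\xi\|\le8\tau+2\|(P_{\theta-\delta}-P_{\theta+\delta})\xi\|.
\end{equation}

\textit{Second Step.} We define $\Gamma_\theta$ on $(\mathbb C^p)^{\mathcal S}$, regarded as a real Euclidean space. Note that $\#\mathcal S\le C\ln(1/\delta)$. Let $a_s:=\sqrt{\delta/s}$. Since $\sum s\le C$ and $\sum s^{-1}\le C/\delta$,
\begin{equation}\label{eq:weights}
\sum_sa_s^2\le C,\qquad\sum_ss^2a_s^2\le C\delta,\qquad\sum_sa_s^{-2}\le\frac C\delta,\qquad\sum_s\frac{(1+s^{-1})^2}{a_s^2}\le\frac C{\delta^2}.
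\end{equation}
We need a truncation that creates no spurious solution, and we use for this an oblique projection onto a ball. For $y\in\mathbb C^p$, let
\[
\mathcal N_s(y):=\frac y{1+(1+\mathrm i)t},\qquad\text{where }t\ge0\text{ solves }|1+(1+\mathrm i)t|=\max\Bigl(1,\frac{|y|}{9a_s}\Bigr).
\]
Then $|\mathcal N_s|\le9a_s$, with equality when $t>0$. The derivative of $t\mapsto|1+(1+\mathrm i)t|$ is at least $1$, from which it follows that $\mathcal N_s$ is $(1+\sqrt2)$-Lipschitz. For $y=(y_s)_{s\in\mathcal S}$, set
\[
\mathcal Ly:=\frac\tau\pi\sum_{s\in\mathcal S}\frac{\mathrm{Re}\,y_s}{a_s},\qquad\Gamma_\theta(y)_s:=\frac{\mathcal N_s(y_s)}{\zeta_s}-\frac{sa_s}{\zeta_s^2}V(\mathcal Ly).
\]
As $|\zeta_s|\ge1/2$, the first three bounds in \eqref{eq:weights} show that $\Gamma_\theta$ is bounded by $C$ and is $C$-Lipschitz.

\textit{Third Step.} Let $e:=Y-A\Gamma_\theta(Y)$ and $Y_s^*:=a_s\psi_s(A)\xi$. We have $\psi_s(0)=0$ and $\int_0^1|\psi_s'|\le\pi$. By \eqref{eq:calculus}, almost surely,
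\begin{equation}\label{eq:inside}
|Y_s^*|\le2\pi a_s\le9a_s/\sqrt2.
\end{equation}
The identity $\psi_s(\lambda)=\lambda(\psi_s(\lambda)/\zeta_s-s/\zeta_s^2)$ gives $Y_s^*=A[Y_s^*/\zeta_s-sa_s\xi/\zeta_s^2]$. With $u:=\mathcal N_s(Y_s)-Y_s^*$, we obtain by subtraction
\begin{equation}\label{eq:difference}
\zeta_s(Y_s-Y_s^*-e_s)=Au.
\end{equation}

Let $\langle\cdot,\cdot\rangle$ be the Hermitian product on $\mathbb C^p$, linear in its first argument. By the definition of $\mathcal N_s$,
\[
\zeta_s\langle Y_s-Y_s^*,u\rangle=\zeta_s|u|^2+t\,\zeta_s(1+\mathrm i)\bigl\langle\mathcal N_s(Y_s),\mathcal N_s(Y_s)-Y_s^*\bigr\rangle.
\]
When $t>0$, the last bracket has its argument in $[-\frac\pi4,\frac\pi4]$ by \eqref{eq:inside}, while $\zeta_s(1+\mathrm i)$ has its argument in $[\frac\pi4,\frac{3\pi}4]$. The imaginary part of the right-hand side is therefore at least $s|u|^2$. Since $\E\langle Au,u\rangle$ is real, \eqref{eq:difference} yields $s\|u\|^2\le|\zeta_s|\,\|e_s\|\,\|u\|$. Using \eqref{eq:difference} once more, we get
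\[
\|Y_s-Y_s^*\|\le(1+s^{-1})\|e_s\|.
\]
Finally, $\mathcal LY^*=q(A)\xi$. The last bound in \eqref{eq:weights} and the Cauchy--Schwarz inequality give $\|\mathcal LY-q(A)\xi\|\le C\delta^{-1}\|e\|$. Together with \eqref{eq:step}, this is \eqref{eq:reading}.
\end{proof}

\section{Consequences for the benchmark example}\label{se:benchmark}

\subsection{The optimal exploitability}
\begin{thm}\label{thm:main}
For any $L>2$, there exist $c,C>0$, depending only on $L$, such that \eqref{eq:main} holds for all $N\ge2$, $b\in[0,\infty]$ and $d\ge C(\ln N)^{11}$.
\end{thm}

\begin{proof}
Let $K:=\min(\lfloor b\rfloor+1,\lfloor\log_2N\rfloor)$. The dyadic fictitious play with $2^K$ episodes respects the budget $(N,b)$, and $3K\ge1+\min(b,\log_2N)$. The upper bound thus follows from Theorem \ref{thm:upper}. The lower bound follows from Theorem \ref{thm:episodes} if $b\ge\log_2N$. Otherwise it follows from Theorem \ref{thm:bits}, which then requires a dimension of order at most $(\ln N)^3$.
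\end{proof}

\begin{rem}
This is a worst-case statement, and we have not optimized the constants or the exponent $11$. Some growth of the dimension is needed: for a fixed $d$, a search on a grid finds a deterministic policy with exploitability $O(N^{-2/d})$.
\end{rem}

\subsection{The threshold $L=2$}
For $x\in\R^d$, the deterministic intercept $h_t=-2x/(2-t)$ generates $m_1=x$. By Lemma \ref{lem:square}, its exploitability is $|x+g(x)/2|^2$. If $L<2$, Picard iterations therefore converge geometrically.

If $L=2$, the map $\Gamma=-g/2$ is non-expansive and has a fixed point $x^*$ with $|x^*|\le1/2$. By Lieder \cite{Lieder}, the Halpern iterates $x_0=0$, $x_{k+1}=\frac{k+1}{k+2}\Gamma(x_k)$ satisfy $|x_k-\Gamma(x_k)|\le2|x^*|/(k+1)$. Hence $\EE_{d,2}(N,0)\le(N+1)^{-2}$ in every dimension. Exploration is thus unnecessary up to $L=2$. For every $L>2$, it is necessary, and even with it the rate is logarithmic.

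\subsection{Brownian exploration}
In \cite{DV}, the exploitability of a control is measured in an environment that still carries the exploration noise, so that \eqref{eq:consistent} only holds approximately. Our lower bounds extend to such outputs $(\alpha,m)$, provided that $m_1$ satisfies property (1). Indeed, \eqref{eq:forecast} holds for any environment, and the rest of the proof of Theorem \ref{thm:episodes} is unchanged. For $d\ge C(\ln N)^{11}$, we obtain a game in $\mathcal C(d,L)$ such that
\begin{equation}\label{eq:inconsistent}
\sqrt{\ee(\alpha;m)}+\bigl\|m_1-\E[X_1|\G_1]\bigr\|\ge\frac{c_L}{\ln N}.
\end{equation}

For an additive Brownian exploration of intensity $\varepsilon$, the second term equals $\varepsilon\sqrt d$. Suppose that, for some fixed $k$, an implementation could sample such an output with $N\le(d/\varepsilon)^k$ episodes and guarantee $\ee(\alpha;m)\le d^k\varepsilon$ on $\mathcal C(d,L)$. With $\varepsilon=d^{-k-2}$, the left-hand side of \eqref{eq:inconsistent} would be at most $2/d$, whereas $\ln N=O(\ln d)$. This is impossible for large $d$. Whatever regression or variance reduction method is used, the tilted fictitious play therefore has no implementation whose accuracy and number of samples are both polynomial in this sense.

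\end{document}
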